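\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{The complexity of learning halfspaces\\ using kernel methods that may over-fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Linial and Shalev-Shwartz proved that kernel methods that learn halfspaces with margin $\gamma$ from $n$ examples have approximation ratio $\Omega\big(1/(\gamma\poly(\log n))\big)$. Their theorem assumes that the loss does not depend on $\gamma$ and that the learner nearly minimizes the \emph{expected} loss. They left open the case of a loss chosen according to $\gamma$, where the expected loss can have an excellent minimizer and a lower bound has to come from over-fitting.

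We settle this question for regularized empirical risk minimization. For every bounded kernel, every calibrated convex loss and every regularization parameter, all allowed to depend on $\gamma$ and $n$, the ratio is $\Omega\big(1/(\gamma\log n)\big)$. This order is optimal. We assume nothing about generalization, the number of features, the norm of the solution or the continuity of the kernel. The learner may even choose all three ingredients after seeing the sample: one explicit distribution defeats all symmetric kernels, all calibrated losses and all regularization parameters at once.

When the three are chosen in advance, adversarial noise is not needed. Flipping labels independently at a suitable rate $\gamma\poly(\log n)$ forces error $\frac12-o(1)$.
\end{abstract}

\section{Introduction}
Let $B$ be the unit ball of $\ell^2$ and let $(x_1,y_1),\ldots,(x_n,y_n)$ be drawn independently from a distribution $\D$ on $B\times\{\pm1\}$. A kernel method uses a feature map $\psi$ from $B$ to the unit ball of a Hilbert space, a convex loss $l$ and a number $\lambda>0$. It solves
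\begin{equation}\label{eq:erm}
\min_{w,b}\ \frac1n\sum_{i=1}^n l\big(y_i(\inner{w,\psi(x_i)}+b)\big)+\lambda\|w\|^2
\end{equation}
and classifies by the sign of $\inner{w,\psi(x)}+b$. Kernel SVM, kernel logistic regression and regularized least squares have this form. We ask how well Program \eqref{eq:erm} learns large margin halfspaces when $\psi$, $l$ and $\lambda$ are chosen in the best possible way.

\subsection{Learning large margin halfspaces}
The error of $g:B\to\R$ and the optimal margin error are
\[
\Err_{\D,0-1}(g)=\Pr(yg(x)\le0),\qquad
\Err_\gamma(\D)=\inf_{w\in B,\,b\in\R}\Pr\big(y(\inner{w,x}+b)\le\gamma\big).
\]
A learner has \emph{approximation ratio} $\alpha$ if, for every $\D$, its output has error at most $\alpha\Err_\gamma(\D)+\epsilon$ with probability at least $2/3$. Our lower bounds hold already for $\epsilon=1/8$.

We call $\D$ \emph{$(\gamma,\eta)$-noisy} if some $w\in B$ has $|\inner{w,x}|>\gamma$ almost surely, and $y$ is $\sign\inner{w,x}$ flipped independently with probability $\eta<1/2$. Such a distribution has $\Err_\gamma(\D)=\eta$.

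\subsection{Kernel-based learners and over-fitting}\label{sec:kbl}
Daniely, Linial and Shalev-Shwartz \cite{DLS} study an idealization of \eqref{eq:erm}. A convex loss $l$ that dominates the 0-1 loss is fixed first. Given $\gamma$, their \emph{kernel-based learner} picks a uniformly continuous $\psi$ and a radius $r$. For every $\D$, with probability $1-e^{-1/\gamma}$, it must return $(w,b)$ with $\|w\|\le r$ whose expected loss is within $\sqrt\gamma$ of the best such pair. Their main theorem bounds the ratio of such a learner from below by $\Omega(1/(\gamma\poly(\log n)))$ when it uses $n=\exp(o(\gamma^{-2/7}))$ examples. The exponent of the logarithm in the proof is $3.5$.

That proof shows that all near-minimizers of the expected loss classify badly. It therefore says nothing about \eqref{eq:erm} when the regularization is too weak for the loss to generalize. It also cannot handle a loss that depends on $\gamma$. Section 6 of \cite{DLS} gives such a loss whose population minimizer has ratio $1$, and for which the theorem as formulated is false. The authors expect the corresponding empirical minimizer to over-fit, and they leave lower bounds for such algorithms open.

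We prove these lower bounds by analyzing the solutions of \eqref{eq:erm} directly. The only bounded resource is the sample.

\subsection{Previous Results and Related Work}
The closest work is \cite{DLS}. From it we take the idea of combining two heavy, nearly coincident classes with a little spread-out noise that forces the learned function to vary slowly. Without a kernel, the best ratio of convex losses is $\Theta(1/\gamma)$ \cite{BLSS,LS11}. With a kernel, ratio $1$ is attainable from $\exp(\tilde O(1/\gamma))$ examples \cite{SSS}, and ratio $\alpha$ from $\exp(\tilde O(1/(\alpha\gamma)))$ examples \cite{BS}. Proper learners are studied in \cite{DKM}. The conditional hardness results of \cite{Dan,Tie} apply to all efficient algorithms, but exclude much smaller ratios.

Long and Servedio \cite{LS10} showed that random label noise defeats convex potentials over linear predictors. Our second construction adapts their use of a ``puller'' that tilts the solution and of ``penalizers'' that are then misclassified. Mansour, Nock and Williamson \cite{MNW} showed that richer model classes repair that example. Our result limits what kernels can repair in the worst case. Other algorithms do learn $(\gamma,\eta)$-noisy distributions in polynomial time: an upper bound $\eta_0$ on the rate suffices to reach error $\eta_0+\epsilon$, and one convex program suffices when $\eta$ is known \cite{DGT}.

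Sample lower bounds for kernel methods are often proved by showing that the span of the sample contains no good predictor; see \cite{KMS}. This approach is unavailable here, since even for the linear kernel that span does contain one.

\section{Results}
\begin{definition}[Calibrated loss]
A loss $l:\R\to[0,\infty)$ is calibrated if it is convex, differentiable at $0$, and $l'(0)<0$.
\end{definition}
For convex losses this is exactly the classification calibration of \cite{BJM}. We impose no quantitative condition on $l$.

\begin{definition}[Empirical kernel learner]
A configuration is a triple $(\psi,l,\lambda)$, where $\psi$ is an arbitrary map from $B$ to the unit ball of a Hilbert space, $l$ is calibrated and $\lambda>0$. Given $\gamma$, an empirical kernel learner fixes a sample size $n$ and a set of configurations, called its menu. After seeing the sample, it selects a configuration from the menu by any rule and returns any solution of \eqref{eq:erm}.
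\end{definition}
The \emph{symmetric menu} consists of all configurations for which $\inner{\psi(x),\psi(x')}$ is, on the unit sphere, a continuous function of $\inner{x,x'}$. It includes the Gaussian kernels of all widths, the normalized polynomial kernels of all degrees, and their mixtures.

\subsection{Main Results}
\begin{theorem}\label{thm:simple}
For small enough $\gamma$, an empirical kernel learner with a finite menu, or with the symmetric menu, has approximation ratio
\[
\alpha=\Omega\left(\frac1{\gamma\log n}\right).
\]
In particular, ratio $\alpha$ requires $\exp(\Omega(1/(\alpha\gamma)))$ examples.
\end{theorem}
The implied constant is absolute. It depends neither on the losses nor on the size of the menu. Proposition \ref{prop:upper} shows that the order is optimal. Theorem \ref{thm:simple} is a consequence of the next statement, which rules out even weak learning.

\begin{theorem}\label{thm:main}
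There is an absolute constant $C$ such that the following holds for $\gamma\le1/C$, $n\ge\gamma^{-3/2}$ and $1/\log n\le\xi\le1/4$. For every finite menu, and for the symmetric menu, there is a finitely supported $\D$ with
\[
0<\Err_\gamma(\D)\le C\xi^{-1}\gamma\log n
\]
such that, with probability at least $1-1/n$, every solution of \eqref{eq:erm}, for every configuration in the menu, has error at least $\frac12-\xi$. For the symmetric menu, $\D$ is explicit and has dimension $O(n^3\log^2n)$.
\end{theorem}

Against a single configuration, random noise is enough.

\begin{theorem}\label{thm:rcn}
There is an absolute constant $C$ such that the following holds for $\gamma\le1/C$, $n\ge\gamma^{-3/2}$, $1/\log n\le\xi\le1/4$ and
\[
C\xi^{-2}\gamma\log^7n\le\eta_0\le1/4 .
\]
For every configuration there are $\eta\in[\eta_0/3,\eta_0]$ and a finitely supported $(\gamma,\eta)$-noisy $\D$ such that, with probability at least $1-1/n$, every solution of \eqref{eq:erm} has error at least $\frac12-\xi$.
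\end{theorem}
The configuration may depend on $\gamma$, $n$ and $\eta_0$. On the same distributions the algorithm of \cite{DGT} reaches error $\eta_0+\epsilon$ from $\poly(1/\gamma,1/\epsilon)$ examples. Thus the theorem separates Program \eqref{eq:erm} from polynomial-time learning, with no complexity assumption.

\subsection{Review of the proofs' main ideas}
\begin{enumerate}
\item \emph{Symmetrization.} Averaging the kernel over rotations, as in \cite{DLS}, does not preserve the solutions of \eqref{eq:erm}. We use Ramsey's theorem instead, to find points on which the given kernel is already nearly symmetric. Each point has a \emph{type} in a two-dimensional torus. The Gram matrix is close to a smooth kernel of the types plus $\nu$ times the identity.

\item \emph{Over-fitting changes the loss.} The identity term gives each example a private coordinate, which the program uses to memorize it. Minimizing over these coordinates replaces $l$ by its Moreau envelope. The same number $\nu$ also bounds the high frequencies of the smooth kernel. As a result, frequencies above $k\approx\log n$ cost more than memorization, whatever $\lambda$ is.

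\item \emph{Adversarial noise.} A function of degree $k$ that changes sign between two types at distance $O(\gamma)$ is tiny at both, unless it is large on a surrounding grid. Noise of mass $O(\gamma k)$ on the grid then makes it worse than a constant. The comparison is made at a scale determined by the loss itself, so one distribution serves all losses.

\item \emph{Random noise.} Now the grid may reward large values, and constants are not good enough competitors. We place many close pairs on a short segment of the separating line, and a puller further along it. A function that separates two of the pairs nearly vanishes at the puller. We need a noise rate and a position for the puller at which this is suboptimal. Both are found by the pigeonhole principle, because memorization leaves only $O(\log n)$ relevant scales of the loss.
\end{enumerate}

\section{Additional Results}
{\bf Optimality.} The next bound follows the method of \cite{SSS,BS}. We include it to show that $\log n$ is the right factor in Theorem \ref{thm:simple}.

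\begin{proposition}\label{prop:upper}
There is a constant $C$ such that for $\gamma,\epsilon\le1/2$ and $n\ge(\gamma\epsilon)^{-C}$, Program \eqref{eq:erm} with the hinge loss, the kernel $1/(2-\inner{x,x'})$ and a suitable $\lambda$ has ratio $O(1+1/(\gamma\log n))$.
\end{proposition}

\noindent{\bf Norm constraints.} For symmetric kernels, Theorem \ref{thm:main} holds for all $\lambda$ simultaneously. It therefore covers the empirical program with a constraint $\|w\|\le r$ whenever the Lagrange multiplier is positive. For the hinge loss it also covers the least-norm solution when the multiplier is zero, since that solution solves \eqref{eq:erm} for all small $\lambda$ \cite{MM}. The algorithm in Section 6 of \cite{DLS} is a rescaled hinge program with a symmetric kernel. With least-norm tie-breaking, it fails as its authors predicted.

\medskip
\noindent{\bf Kernel-based learners.} The same tools strengthen the theorem of \cite{DLS} in its own model. The noise becomes random, $\log^{3.5}n$ becomes $\log n$, and continuity is not needed. As in the proof given there, we assume that the right derivative $\partial_+l(0)$ is negative.

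\begin{theorem}\label{thm:kbl}
For every convex $l\ge0$ with $\partial_+l(0)<0$ there are $c_l,C_l>0$ with the following property. Suppose that a kernel-based learner, with an arbitrary feature map, uses $n\ge2$ examples, and that $\eta:=C_l\gamma\log n\le c_l$. Then on some $(\gamma,\eta)$-noisy distribution its error is at least $c_l$ with probability at least $1-e^{-1/\gamma}$.
\end{theorem}

\section{Conclusion}
The best ratio that Program \eqref{eq:erm} attains from $n$ examples is $\Theta(1+1/(\gamma\log n))$, once $n$ exceeds a fixed power of $1/\gamma$. Adapting the loss to the margin, over-fitting and model selection within the menus above do not improve it.

The results have three limitations. First, for kernels that are not symmetric, the dimension of $\D$ comes from Ramsey's theorem and compactness, and we give no bound on it. Second, the classifier must use the offset $b$ returned by the program; we do not treat thresholds tuned afterwards. Third, we have not tried to optimize the exponent $7$ in Theorem \ref{thm:rcn}.

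\section{Proofs}
\subsection{Background and Notation}
Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. Throughout,
\[
k=\max\{3,\lceil2\log_2n\rceil\},\qquad\text{so that}\qquad 2^{-k}\le n^{-2}.
\]
In Theorems \ref{thm:main} and \ref{thm:rcn}, enlarging $C$ makes $n$ as large as we wish. In particular, $n^{-1/8}$ is smaller than any fixed power of $1/\log n$. We use four classical facts.
\begin{itemize}
\item If $\kappa$ is continuous and $\kappa(\inner{x,x'})$ is a kernel on the unit sphere of $\ell^2$, then $\kappa(u)=\sum_{q\ge0}a_qu^q$ with $a_q\ge0$ and $\sum a_q<\infty$ \cite{Sch}.
\item For every coloring of $\binom{\mathbb N}2^d$ with finitely many colors and every $m$, there are $m$-element sets $I_1,\ldots,I_d$ such that $\prod_j\binom{I_j}2$ is monochromatic \cite{GRS}.
\item For convex $l:\R\to\R$ and $\beta>0$, the envelope $L(z)=\min_u\{l(u)+\beta(u-z)^2\}$ is convex and continuously differentiable \cite{Mor}.
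\item If a function $K$ on the torus has nonnegative summable Fourier coefficients, the Hilbert space $H_K$ with reproducing kernel $K(\theta-\theta')$ has norm $\|f\|^2=\sum_j|\hat f(j)|^2/\hat K(j)$. Here $\hat f(j)=0$ whenever $\hat K(j)=0$.
\end{itemize}

\subsection{Symmetrization}
A \emph{type} is a point $\theta=(s,t)\in(\R/2\pi\mathbb Z)^2$. Its \emph{class} is $h(\theta)=\sign(\sin t)$, and it is \emph{admissible} if $|\sin t|\ge6\gamma$. Consider the probability vector
\[
p(\theta)=\tfrac18(1\pm\cos s,\ 1\pm\sin s,\ 1\pm\cos t,\ 1\pm\sin t)\in\R^8 .
\]
Then $p_7-p_8=\frac14\sin t$ and $\inner{p(\theta),p(\theta')}=\chi(\theta-\theta')$, where
\[
\chi(s,t)=\frac{4+\cos s+\cos t}{32}\in\Big[\frac1{16},\frac3{16}\Big].
\]
A \emph{model} is a pair $(\kappa,\nu)$, where $\kappa(u)=\sum_{q\ge0}a_qu^q$, $a_q\ge0$ and $\sum_{q\ge1}a_q\le2\nu<\infty$. We write $K=\kappa\circ\chi$. For a finite set $\Theta$ of types, the \emph{model matrix} on $\Theta\times[N]$ has entries
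\[
K(\theta-\theta')+\nu\cdot\mathbf 1[(\theta,i)=(\theta',i')].
\]
Such a diagonal term is familiar from kernel matrices in high dimension \cite{ElK}. The next lemma produces it for an arbitrary kernel, using Ramsey's theorem in the manner of spreading models \cite{BSu}.

\begin{lemma}\label{lem:sym}
To any finite family of feature maps one can assign models, one per map, with the following property. For every finite set $\Theta$ of admissible types and every $N$, there are distinct finitely supported unit vectors $x_{\theta,i}$, $(\theta,i)\in\Theta\times[N]$, and $w\in B$ with $h(\theta)\inner{w,x_{\theta,i}}>\gamma$, on which the Gram matrix of each map is as close as we wish to its model matrix.

For symmetric kernels, one choice of points in dimension $8+|\Theta|N$ gives exact equality for all of them.
\end{lemma}
\begin{proof}
In the symmetric case take $x_{\theta,i}=p(\theta)\oplus\sqrt{13/16}\,e_{\theta,i}$ and $w=(e_7-e_8)/\sqrt2$. Then $\inner{w,x_{\theta,i}}=\sin t/\sqrt{32}$, and $6>\sqrt{32}$. The model is given by Schoenberg's series $\kappa$ and $\nu=\kappa(1)-\kappa(3/16)\ge\frac{13}{16}\sum_{q\ge1}a_q$.

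For general maps we describe the argument for one map $\psi$. All colorings and subsequences are taken jointly for the family.

\emph{Step 1: homogeneous sets.} Fix $d$, index the coordinates of $\ell^2$ by $[d]\times\mathbb N$, and identify a word $z\in\mathbb N^d$ with $d^{-1/2}\sum_je_{j,z_j}$. The \emph{pattern} of $(z,z')$ is $(\sign(z_j-z'_j))_j\in\{-,0,+\}^d$. Color a $d$-tuple of pairs by the Gram matrix of $\psi$ on the product of the pairs, rounded to multiples of $1/m$. Take a monochromatic product of $(m+1)$-element sets and delete the largest element of each. On the remaining words, $\inner{\psi(z),\psi(z')}$ is within $1/m$ of a function of the pattern. Passing to a convergent subsequence in $m$ gives a function $\phi$ of the pattern that approximates the kernel arbitrarily well on products $\prod_jI_j$ of arbitrarily large sets.

\emph{Step 2: only agreements matter.} Consider two patterns that differ only at $j$, where one is $-$ and the other is $+$. Fix the other coordinates of $z,z'$ accordingly. Let $|I_j|=2m+1$ and let $z'_j$ be its middle element. Let $\bar u_-$ and $\bar u_+$ be the averages of $\psi(z)$ over $z_j<z'_j$ and over $z_j>z'_j$. Since inner products are symmetric, any two of these $2m$ vectors have the same inner product, up to the approximation error. Hence $\|\bar u_--\bar u_+\|^2\le4/m+o(1)$. Taking the inner product with $\psi(z')$ and letting $m\to\infty$ shows that $\phi$ agrees on the two patterns.

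So $\phi$ depends only on $E=\{j:z_j=z'_j\}$, and we can write $\phi(E)=\sum_{A\subseteq E}c_A$. The corresponding matrix on $[m]^d$ is a limit of Gram matrices. Evaluate its quadratic form on the tensor product that has $(e_1-e_2)/\sqrt2$ in the positions of $A$ and $(\frac1m,\ldots,\frac1m)$ elsewhere. The result is
\[
\sum_{A'\supseteq A}c_{A'}m^{-|A'\setminus A|}\ge0 .
\]
Letting $m\to\infty$ gives $c_A\ge0$. Also $T_d:=\sum_Ac_A=\phi([d])\le1$.

\emph{Step 3: the model.} Let $\iota_j=\sum_{A\ni j}c_A2^{-|A|}$, so that $\sum_j\iota_j\le1$. Call $j$ \emph{light} if $\iota_j\le d^{-1/2}$ for every map in the family. The fraction of light coordinates tends to $1$ as $d\to\infty$. Let $a_q^{(d)}$ be the sum of $c_A$ over the $q$-element sets of light coordinates. Along a subsequence of $d$ we have $a^{(d)}_q\to a_q$ for all $q$, and $T_d\to T\ge\sum_qa_q$. This defines $\kappa$, and we put $\nu=T-\kappa(3/16)\ge\frac{13}{16}\sum_{q\ge1}a_q$.

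\emph{Step 4: the points.} Take large sets $I_j$ on which the approximation error is at most $1/d$, and rename their elements $1,2,\ldots$. In each light coordinate, draw the letter of $x_{\theta,i}$ independently from $p(\theta)$. In each other coordinate, give all the words different letters. Two words then agree on the light coordinates independently with probability $\chi=\chi(\theta-\theta')\le1/4$, and agree nowhere else. So $\phi(E)$ has mean $\sum_qa_q^{(d)}\chi^q\to\kappa(\chi)$. Its variance is at most the following sum over sets of light coordinates:
\[
\sum_{A\cap A'\ne\emptyset}c_Ac_{A'}4^{-|A\cup A'|}\le\sum_{j\text{ light}}\iota_j^2\le d^{-1/2}.
\]
The diagonal entries tend to $T=K(0)+\nu$. For $w=(2d)^{-1/2}\sum_{j\text{ light}}(e_{j,7}-e_{j,8})$, the product $\inner{w,x_{\theta,i}}$ tends in probability to $\sin t/\sqrt{32}$. The words are distinct with probability tending to $1$. Thus for large $d$ some outcome has all the required properties.
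\end{proof}

\subsection{The empirical program in a model}
We specify a hard distribution by a distribution $P$ on $\Theta\times\{\pm1\}$. To sample from $\D$, draw $(\theta,y)\sim P$ and a uniform $i\in[N]$, and output $(x_{\theta,i},y)$. For Theorems \ref{thm:main} and \ref{thm:rcn} we take $N=n^3$.

A sample is \emph{typical} if its indices $i$ are distinct and each atom of $P$ has empirical frequency within a factor $1\pm n^{-1/8}$ of its probability. Our distributions $P$ will have $O(\log^2n)$ atoms, each of probability at least $\gamma/\poly(\log n)\ge n^{-2/3}/\poly(\log n)$. A repeated index has probability at most $1/(2n)$. So, by Chernoff's bound, the sample is typical with probability at least $1-1/n$. Typical samples will contain both labels.

A predictor is \emph{wrong} at $x_{\theta,i}$ if its value there, multiplied by $h(\theta)$, is strictly negative.

\begin{lemma}\label{lem:transfer}
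Fix $l$, $\lambda$, a model matrix and a sample containing both labels. If the Gram matrix is close enough to the model matrix, then for every solution of \eqref{eq:erm} there is a solution for the model matrix such that the former is wrong wherever the latter is.
\end{lemma}
\begin{proof}
For a Gram matrix $\mathbf K$, the program is equivalent to one with prediction vector $\mathbf K^{1/2}v+b\mathbf 1$ and penalty $\lambda\|v\|^2$. Suppose that counterexamples exist for a sequence of matrices tending to the model matrix. Their objective values are at most $l(0)$, so the vectors $v$ are bounded. So are the offsets $b$, because both labels occur and $l(z)\to\infty$ as $z\to-\infty$. The objectives converge locally uniformly, so a subsequence converges to a solution for the model matrix. Its finitely many strict inequalities hold for late terms of the subsequence, a contradiction.
\end{proof}

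A finite menu gives finitely many pairs of a configuration and a typical sample. By Lemmas \ref{lem:sym} and \ref{lem:transfer}, \emph{it suffices to show that for a typical sample, every solution for the model matrix is wrong on enough points.}

Realize the model by the features $K(\cdot-\theta)\oplus\sqrt\nu\,e_{\theta,i}$. A predictor takes the value $g(\theta)+\sqrt\nu\,v_{\theta,i}$ at $x_{\theta,i}$, where $g=f+b$ with $f\in H_K$, and its penalty is $\lambda(\|f\|^2+\|v\|^2)$. In a solution $v$ vanishes off the sample. So the prediction at every unsampled point of type $\theta$ is $g(\theta)$.

Let $\bar y$ be the mean label of the sample. If $\nu=0$, every predictor is constant. On constants, the empirical loss has derivative $\bar y\,l'(0)$ at $0$. Therefore
\begin{equation}\label{eq:degenerate}
\text{if $\nu=0$ and $\bar y>0$, every solution is a positive constant.}
\end{equation}

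\begin{lemma}\label{lem:envelope}
Let $\nu>0$ and $\beta=\lambda n/\nu$. There are $a>0$ and a convex, continuously differentiable function $\ell$, bounded from below and independent of the sample, with
\begin{equation}\label{eq:ell}
-az\le\ell(z)\le-az+\beta z^2\qquad(z\in\R),
\end{equation}
such that on a typical sample the part $g=f+b$ of any solution maximizes
\[
\Gain(g)=-\frac1n\sum_{i=1}^n\ell(y_ig(\theta_i))-\lambda\|f\|^2 .
\]
\end{lemma}
\begin{proof}
The sample points are distinct. Minimizing $\frac1nl(y_i(g(\theta_i)+\sqrt\nu\,v))+\lambda v^2$ over $v\in\R$ gives $\frac1nL(y_ig(\theta_i))$, where $L\ge0$ is the envelope of $l$ with parameter $\beta$. Put $\ell=L-L(0)$. Let $u_0$ minimize $l(u)+\beta u^2$. Since $l'(0)<0$, we have $u_0>0$. Substituting $u_0$ in the definition of $L(z)$ gives the upper bound in \eqref{eq:ell} with $a=2\beta u_0$. Hence $\ell'(0)=-a$, and convexity gives the lower bound.
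\end{proof}

\subsection{Functions in a model change slowly}
Assume from now on that $\gamma k\le1/20$; this will hold in every application. Let
\[
Z=\Big\{\frac{(2i+1)\pi}{4k}:0\le i<4k\Big\}^2,\qquad
\Phi(s)=\Big(\frac{\sin(ks/2)}{k\sin(s/2)}\Big)^2=\sum_{|j|<k}\frac{k-|j|}{k^2}\cos js .
\]
The values of $\Phi$ on the one-dimensional grid sum to $4$, so $\mu(s,t)=\Phi(s)\Phi(t)/16$ is a probability measure on $Z$. Each of its atoms is $\Omega(k^{-4})$. On $Z$ we have $|\sin t|\ge1/(2k)$, so these types are admissible. The \emph{size} of $g=f+b$ is
\[
S(g)=\int|g|\,d\mu+2^{-k}\sqrt\nu\,\|f\| .
\]
The following is a local form of Bernstein's inequality.

\begin{lemma}\label{lem:slow}
On $[-1/k,1/k]^2$, every partial derivative of $g$ of order $m\le2$ is $O(k^mS(g))$.
\end{lemma}
\begin{proof}
Write $g=g_0+g_1$, where $g_0$ contains the frequencies $j$ with $|j|_\infty\le k$. The Fourier coefficients of $\chi^q$ are nonnegative, vanish for $|j|_\infty>q$, and sum to at most $4^{-q}$. The sequence $q^44^{-q}$ decreases for $q\ge3$. So, by Cauchy--Schwarz,
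\[
\sum_{|j|_\infty>k}|\hat f(j)|\Big(\frac{|j|_\infty}k\Big)^2
\le\|f\|\Big(\sum_{q>k}a_q4^{-q}(q/k)^4\Big)^{1/2}\le2^{-k}\sqrt{2\nu}\,\|f\| .
\]
This proves the bound for $g_1$, and shows that $\int|g_0|\,d\mu=O(S(g))$.

The trigonometric polynomial $F(s,t)=g_0(s,t)\Phi(s)\Phi(t)$ has degree less than $2k$ in each variable. Its Fourier coefficients, of which there are at most $|Z|$, are therefore computed exactly by averages over $Z$. Thus $\sum_j|\hat F(j)|\le\sum_Z|F|=16\int|g_0|\,d\mu$, and the derivatives of $F$ of order $m$ are $O(k^mS(g))$. Finally, $|\Phi^{(m)}|\le k^m$, and $\Phi\ge1/2$ on $[-1/k,1/k]$. Dividing $F$ by $\Phi(s)\Phi(t)$ gives the bound for $g_0$.
\end{proof}

For $|s|\le1/k$, the \emph{pair at $s$} consists of the admissible types $(s,\pm7\gamma)$. We say that $g$ \emph{splits} it if $g(s,7\gamma)\ge0\ge g(s,-7\gamma)$. By Lemma \ref{lem:slow},
\begin{equation}\label{eq:pair}
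|g(s,7\gamma)-g(s,-7\gamma)|=O(\gamma kS(g)).
\end{equation}
If $g$ splits the pair, both values are thus $O(\gamma kS(g))$. A solution that does not split the pair is wrong on all unsampled points of one of its two types.

\subsection{Proofs of the main Theorems}
\subsubsection{Theorems \ref{thm:main} and \ref{thm:simple}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\omega=C_1\gamma k/\xi$, where $C_1$ is a large constant. If $\omega>1/2$, one point with a uniformly random label proves the theorem. Otherwise define $P$ as follows. The types $(0,\pm7\gamma)$ have masses $(1-\omega)(1\pm\xi)/2$ and labels $\pm1$. With the remaining probability $\omega$, the type is drawn from $\mu$ and the label is uniform. Then $\Err_\gamma(\D)=\omega/2$, and a typical sample has $\bar y\ge\xi/4$.

We claim that on a typical sample no solution splits the pair at $0$, whatever the model, $l$ and $\lambda$ are. Every predictor errs with probability at least $1/2$ on a point with a uniform label. So the claim gives error at least
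\[
\frac\omega2+(1-\omega)\frac{1-\xi}2(1-n^{-2})\ge\frac12-\xi .
\]

By \eqref{eq:degenerate} we may assume that $\nu>0$. Write $\ell(z)=-az+e(z)$, so that $e\ge0$, and let $E(z)=e(z)+e(-z)=\ell(z)+\ell(-z)$. This function is even and convex, and $0\le E(z)\le2\beta z^2$. Since $\ell$ is bounded from below, $\liminf_{z\to\infty}E(z)/z\ge a$. Hence some $b_0>0$ has $E(b_0)=\xi ab_0/8$. The quadratic bound and convexity give
\[
b_0\ge\frac{\xi a}{16\beta},\qquad E(z)\ge\frac{\xi a}8(|z|-b_0)\quad(z\in\R).
\]
The constant function $b_0$ has gain at least $a\bar yb_0-E(b_0)\ge\xi ab_0/8$.

Now suppose that $g$ splits the pair. By \eqref{eq:ell} and \eqref{eq:pair}, the examples of the pair contribute at most $O(a\gamma kS(g))$ to its gain. A grid type $\theta$ whose two labels have frequencies $\hat p_\pm$ contributes at most
\[
a|\hat p_+-\hat p_-|\,|g(\theta)|-\min(\hat p_+,\hat p_-)E(g(\theta))
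\le\omega\mu(\theta)\Big(an^{-1/8}|g(\theta)|-\frac{\xi a}{32}(|g(\theta)|-b_0)\Big).
\]
So the grid contributes at most $\frac{\xi ab_0}{64}-\frac{C_1a\gamma k}{64}\int|g|\,d\mu$. For large $C_1$, the negative term cancels the part of $O(a\gamma kS(g))$ that involves $\int|g|\,d\mu$. The other part, together with the penalty, is at most
\[
O(an^{-2}\sqrt\nu\,\|f\|)-\lambda\|f\|^2\le O\Big(\frac{a^2\nu}{\lambda n^4}\Big)=O\Big(\frac{a^2}{\beta n^3}\Big)=O\Big(\frac{ab_0}{\xi n^3}\Big).
\]
Hence $\Gain(g)<\xi ab_0/8$, and $g$ does not come from a solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:simple}]
Any labeling of fewer than $\gamma^{-2}$ orthonormal vectors is realized with margin greater than $\gamma$. If $n<\gamma^{-3/2}$, a random labeling of about $\gamma^{-2}/2$ such vectors forces expected error $\frac12-o(1)$. So no learner attains error $1/8$ with probability $2/3$, although $\Err_\gamma(\D)=0$. For $n\ge\gamma^{-3/2}$, apply Theorem \ref{thm:main} with $\xi=1/4$.
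\end{proof}

\subsubsection{Theorem \ref{thm:rcn}}
Under random noise, a predictor that is wrong on points of total mass $m$ has error at least $(1-\eta)m+\eta(1-m)\ge\min(m,\frac12)$. So it suffices to obtain $m\ge\frac12-\xi$.

Let $(\kappa,\nu)$ be the model of the configuration, and put $R^2=\kappa'(3/16)\le2\nu$. By convexity of $\kappa$, we have $|f(\theta)-f(\theta')|^2\le2(K(0)-K(\theta-\theta'))\|f\|^2\le R^2\|f\|^2$. A function that splits a pair has a zero, so
\begin{equation}\label{eq:osc}
\|g\|_\infty\le R\|f\|\qquad\text{whenever $g$ splits a pair.}
\end{equation}

\paragraph{Flat kernels.} Suppose that $R^2\le\nu/n^2$. Give the types $(0,\pm7\gamma)$ masses $(1\pm\xi)/2$, and take $\eta=\eta_0$. A typical sample has $\bar y\ge\xi/4$, so \eqref{eq:degenerate} covers $\nu=0$. If $\nu>0$, then by \eqref{eq:ell} some constant has gain at least $a^2\bar y^2/(4\beta)$. A function that splits the pair has gain at most $aR\|f\|-\lambda\|f\|^2\le a^2/(4\beta n)$, which is smaller. So no solution splits the pair, and the theorem follows.

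\paragraph{Parameters.} From now on $R^2>\nu/n^2$, and in particular $\nu>0$. Let $c>0$ be a small absolute constant, chosen at the end. Constants in $O(\cdot)$ do not depend on $c$. Put
\[
J=\Big\lceil\frac4\xi\Big\rceil,\quad
\zeta=\frac{c^2}{k^4},\quad
\omega=\frac{c\zeta}{Jk},\quad
\sigma=\frac{\gamma k^2J}{c^2},\quad
\delta=\frac{\eta_0}{2k},\quad
\Lambda=\frac\lambda{4\omega R^2}.
\]
If $C$ is large in terms of $c$, then $\eta_0\ge2\gamma k^7J^2/c^5$. This gives
\begin{equation}\label{eq:param}
7\gamma\le\sigma/k\le\omega\delta,\qquad\gamma k\le c^2\omega\delta,\qquad\sigma\le1/k,\qquad\delta\ge1/n .
\end{equation}

\paragraph{Choosing the noise rate.} For $0\le\tau\le1/2$ let
\[
\Gamma_\tau(z)=-\ell(z)-\tau\ell(-z),\qquad Q_\tau(z)=\Gamma_\tau(z)-\Lambda z^2,\qquad G(\tau)=\max_{z\ge0}Q_\tau(z).
\]
The function $\Gamma_\tau$ is concave. It is the gain of a type with $\tau$ flipped labels per unflipped one. By \eqref{eq:ell},
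\begin{equation}\label{eq:Gamma}
(1-\tau)az-2\beta z^2\le\Gamma_\tau(z)\le(1-\tau)az .
\end{equation}
Since $\beta/\Lambda=4\omega nR^2/\nu\le n$, it follows that
\begin{equation}\label{eq:G}
\frac{a^2}{48n\Lambda}\le G(\tau)\le\frac{a^2}{4\Lambda}.
\end{equation}
As $2^k>12n$, one of the numbers $\tau=\eta_0/2+i\delta$, $1\le i\le k$, satisfies $G(\tau-\delta)\le2G(\tau)$. Fix this $\tau$, and set $\eta=\tau/(1+\tau)\in[\eta_0/3,\eta_0]$. Write $G=G(\tau)$ and $M=\zeta G/k$. Let $z_0$ be the positive zero of $Q_\tau$.

\begin{lemma}\label{lem:scales}
We have $G\le az_0\le2G/\delta$ and $\Lambda z_0^2\le4G$. Moreover, there is $z_1$ with $\frac{\delta\zeta}{2k}\le\frac{z_1}{z_0}\le\zeta$ such that whenever $|\tau'-\tau|\le\delta/(8k)$:
\begin{enumerate}
\item[(i)] $\Gamma_{\tau'}(z)\le2G-G|z|/(2z_0)+\Lambda z^2$ for all $z$;
\item[(ii)] $\Gamma_{\tau'}(z)\ge-G$ on $[0,z_0]$, and $\Gamma_{\tau'}(z)\ge-2G|z|/(\delta z_0)$ on $[-z_0,z_0]$;
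\item[(iii)] $\Gamma_{\tau'}(z)\le\Gamma_{\tau'}(z_1)-M/2+2M|z|/z_1$ for all $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\ge0$ let $V(z)=\ell(-z)\ge az$. This function is convex and increasing, and $\Gamma_{\tau'}=\Gamma_\tau-(\tau'-\tau)V$ on $[0,\infty)$. By the choice of $\tau$,
\begin{equation}\label{eq:V}
Q_\tau(z)=Q_{\tau-\delta}(z)-\delta V(z)\le2G-\delta V(z)\qquad(z\ge0).
\end{equation}
Hence $az_0\le V(z_0)\le2G/\delta$. The maximizer $z^*$ of $Q_\tau$ lies in $(0,z_0)$, so $G\le az_0$. By concavity, $G\ge Q_\tau(z_0/2)\ge\Gamma_\tau(z_0)/2-\Lambda z_0^2/4=\Lambda z_0^2/4$.

(i) For $z\le0$ use \eqref{eq:Gamma} and $G\le az_0$. For $z\ge0$ we have $Q_\tau(z)\le2G-Gz/z_0$. This is clear on $[0,z_0]$, and beyond $z_0$ it follows by extending the chord from $z^*$ to $z_0$. Averaging with \eqref{eq:V} gives $Q_\tau(z)\le2G-Gz/(2z_0)-\delta V(z)/2$. The last term absorbs the change from $\tau$ to $\tau'$.

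(ii) On $[0,z_0]$ we have $\Gamma_\tau\ge0$, so $\Gamma_{\tau'}\ge-|\tau'-\tau|V(z_0)\ge-G$. It also follows that $\ell\le0$ there. Hence $\Gamma_{\tau'}(\pm z)\ge-V(z)\ge-V(z_0)z/z_0$ for $z\in[0,z_0]$.

(iii) We claim that $z_1\Gamma_\tau'(z_1)=M$ for some $z_1\in(0,\zeta z^*]$. Otherwise, by continuity, $\Gamma'_\tau(z)\le\min(a,M/z)$ on that interval. Using concavity and $a\zeta z^*/M\le2k/\delta\le2kn$, we would get
\[
kM=\zeta G\le\Gamma_\tau(\zeta z^*)\le M(1+\ln(2kn))<kM .
\]
Since $\Gamma'_\tau(z_1)\le a$, we have $z_1\ge M/a\ge z_0\delta\zeta/(2k)$. Next, $0\le V'(z_1)\le V(z_0)/(z_0-z_1)\le4G/(\delta z_0)$. Therefore
\[
|z_1\Gamma'_{\tau'}(z_1)-M|\le\frac\delta{8k}\cdot\frac{4\zeta G}\delta=\frac M2 .
\]
Now bound $\Gamma_{\tau'}$ by its tangent at $z_1$.
\end{proof}

\paragraph{The competitor.} Let
\[
\varphi(s,t)=\frac{\kappa'(\chi(s,t))}{2R^2}\Big(\sin t+\frac{\sin s}{2k}\Big)=-\frac{16}{R^2}\Big(\partial_tK+\frac{\partial_sK}{2k}\Big).
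\]
Both $\partial_tK$ and $\partial_sK$ have squared norm $-\partial_t^2K(0)=R^2/32$ in $H_K$, so $\|\varphi\|\le6/R$. Since $0\le\kappa'(\chi)\le R^2$, and $|\sin t|\ge1/(2k)$ on $Z$, we have $0\le h\varphi\le1$ on $Z$.

On $[-1/k,1/k]^2$ we have $\kappa'(\chi)\ge R^2/2$. Indeed, the terms with $q>k$ contribute at most $2\nu(k+1)4^{-k}\le R^2/3$ to $R^2=\sum qa_q\chi(0)^{q-1}$. Each of the other terms shrinks at most by the factor $(1-\frac1{6k^2})^k\ge\frac34$. Together with $7\gamma\le\sigma/k$, this gives
\begin{equation}\label{eq:phi}
|\varphi(s,\pm7\gamma)|\le\frac\sigma k\quad(0\le s\le\sigma),\qquad
\frac s{16k}\le\varphi(s,7\gamma)\le\frac sk\quad(\sigma\le s\le\tfrac1k).
\end{equation}
We have $\sigma/k\le\omega\delta<z_1/z_0\le1/(16k^2)$. So some $\rho\in(\sigma,1/k]$ satisfies
\[
\varphi(\rho,7\gamma)=z_1/z_0,\qquad\text{and then}\qquad\rho\le16kz_1/z_0\le16k\zeta .
\]

\paragraph{The distribution.} With probability $\omega$ the type is drawn from $\mu$. With probability $1/J$ it is the \emph{puller} $\theta_*=(\rho,7\gamma)$. Otherwise it is uniform among the $2J$ types of the pairs at $\sigma/J,2\sigma/J,\ldots,\sigma$. The label is $h(\theta)$, flipped with probability $\eta$.

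Fix a typical sample. Let $\hat p_\theta$ and $\tau_\theta\hat p_\theta$ be the frequencies of $(\theta,h(\theta))$ and $(\theta,-h(\theta))$. Then $\hat p_\theta$ is within a factor $2$ of the mass of $\theta$, and $|\tau_\theta-\tau|\le3n^{-1/8}\eta_0\le\delta/(8k)$. Also,
\[
\Gain(g)=\sum_\theta\hat p_\theta\Gamma_{\tau_\theta}(h(\theta)g(\theta))-\lambda\|f\|^2 .
\]
Let $\Pi=\hat p_{\theta_*}\Gamma_{\tau_{\theta_*}}(z_1)$, the contribution of the puller to $\Gain(z_0\varphi)$. By Lemma \ref{lem:scales}(ii), \eqref{eq:param} and \eqref{eq:phi}, the grid and the pairs each contribute at least $-2\omega G$. The penalty is at most $36\lambda z_0^2/R^2=144\omega\Lambda z_0^2\le576\omega G$. Thus
\begin{equation}\label{eq:competitor}
\Gain(z_0\varphi)\ge\Pi-O(\omega G).
\end{equation}

\paragraph{Splitting two pairs is suboptimal.} Suppose that $g$ splits two of the pairs, and write $S=S(g)$. We bound its gain in three parts.

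\emph{The grid and the penalty.} By Lemma \ref{lem:scales}(i) and \eqref{eq:osc}, these contribute at most
\[
4\omega G-\frac{\omega G}{4z_0}\int|g|\,d\mu+(2\omega\Lambda R^2-\lambda)\|f\|^2
=4\omega G-\frac{\omega GS}{4z_0}+\Big[\frac{\omega G}{4z_0}2^{-k}\sqrt\nu\,\|f\|-\frac\lambda2\|f\|^2\Big].
\]
Since $G/z_0\le a$ and $2^{-k}\sqrt\nu\le R/n$, the bracket is at most $\omega a^2/(128\Lambda n^2)$. By \eqref{eq:G} this is at most $\omega G$.

\emph{The pairs.} By \eqref{eq:Gamma}, they contribute at most $a\sum\hat p_\theta(1-\tau_\theta)h(\theta)g(\theta)$. Here $\hat p_\theta(1-\tau_\theta)=m_0(1-2\eta+O(n^{-1/8}))$, where $m_0$ is the common mass of these types. By \eqref{eq:pair}, the main terms sum to $O(a\gamma kS)$. Each of these types is within distance $O(\sigma)$ of a zero of $g$, so $|g|=O(\sigma kS)$ on them. As $n^{-1/8}\sigma\le\gamma$, the error terms also sum to $O(a\gamma kS)$. By $az_0\le2G/\delta$ and \eqref{eq:param}, the total is $O(c^2\omega GS/z_0)$.

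\emph{The puller.} The function $s\mapsto g(s,7\gamma)$ is $O(\gamma kS)$ at two points of $[0,\sigma]$ that are at least $\sigma/J$ apart. Its second derivative is $O(k^2S)$ on $[0,1/k]$. Linear extrapolation gives
\[
|g(\theta_*)|=O\Big(\gamma kS\cdot\frac{J\rho}\sigma+k^2S\rho^2\Big)=O\Big(\frac{c^2S\rho}k\Big)=O\Big(\frac{c^2Sz_1}{z_0}\Big).
\]
Note that $M/J=\omega G/c$. By Lemma \ref{lem:scales}(iii), the puller contributes at most $\Pi-\omega G/(4c)+O(c\,\omega GS/z_0)$.

Adding the three parts and using \eqref{eq:competitor},
\[
\Gain(g)-\Gain(z_0\varphi)\le\omega G\Big(O(1)-\frac1{4c}-\Big(\frac14-O(c)\Big)\frac S{z_0}\Big),
\]
which is negative for small $c$. So a solution splits at most one pair. It is wrong on points of total mass at least
\[
(J-1)\,\frac{1-1/J-\omega}{2J}\,(1-n^{-2})\ge\frac12-\frac2J\ge\frac12-\xi .
\]
This proves Theorem \ref{thm:rcn}.\qed

\subsubsection{Theorem \ref{thm:kbl}}
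Let $r$ be the learner's radius and $(\kappa,\nu)$ the model of its feature map. Fix $z>0$ with $l(z)<l(0)$. Taking $C_l$ large makes $\gamma$ and $\gamma k$ small in terms of $l$.

We first show that $r^2\nu=O_l(n)$. Take $N=An$ points of one type, where $A$ is a large integer depending on $l$, and suppose that $r^2\nu\ge2z^2N$. By Lemma \ref{lem:sym} we can make all eigenvalues of their Gram matrix at least $\nu/2$. Then for every labeling $y$, some $w$ with $\|w\|\le r$ takes the values $zy_i$. Let $\bar l=\min(l,2l(0))$. On the uniform distribution over the labeled points, the learner's expected $\bar l$-loss is at most $l(z)+\sqrt\gamma+2l(0)e^{-1/\gamma}$. But $\bar l(u)+\bar l(-u)\ge2l(0)$ for all $u$. So for a random labeling the unsampled points alone contribute at least $(1-1/A)l(0)$, a contradiction.

Next choose $\omega\in(0,1/4)$ and $\Delta>0$, depending on $l$, with
\[
(1-3\omega)l(z)+3\omega l(-z)\le(1-\omega)l(0)-2\Delta .
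\]
Give $(0,7\gamma)$, $(0,-7\gamma)$ and $\mu$ the masses $1-2\omega$, $\omega$ and $\omega$, and flip labels with probability $\eta\le\omega$. Comparison with the constant $z$ shows that a $\sqrt\gamma$-approximate minimizer has expected loss at most $(1-\omega)l(0)-\Delta$.

Let $g=f+b$, with $\|f\|\le r$, be a function of the types whose expected loss satisfies this bound. Since $l(-|u|)\ge|\partial_+l(0)|\,|u|$, the grid gives $\int|g|\,d\mu=O_l(1/\eta)$. Hence $S(g)=O_l(1/\eta)$. If $g$ split the pair at $0$, then by \eqref{eq:pair} its values there would be $O_l(1/C_l)$. For large $C_l$, the pair alone would then contribute more than $(1-\omega)l(0)-\Delta$. So $g$ does not split the pair.

Finally, realize the distribution by Lemma \ref{lem:sym}, with $N\to\infty$ and entrywise error tending to $0$. Suppose that each realization has an approximate minimizer $(w,b)$ with error below $\omega/2$. The Gram matrix of the mean features $\frac1N\sum_i\psi(x_{\theta,i})$ tends to $K(\theta-\theta')$, and the offsets are bounded as in Lemma \ref{lem:transfer}. Along a subsequence, the mean predictions of the types therefore converge to the values of some $g=f+b$ with $\|f\|\le r$. By Jensen's inequality $g$ satisfies the loss bound, so $hg<0$ at a type of mass at least $\omega$. The variance of the predictions within a type is at most $r^2(\nu/N+o(1))$. By Chebyshev's inequality the errors are at least $\omega(1-\eta)-o(1)$, a contradiction. Take $c_l=\omega/2$.\qed

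\subsubsection{Proposition \ref{prop:upper}}
Let $F(u)=\int_0^u(\sin v/v)^2\,dv$. On the real line $F$ is odd, increasing and bounded by $\pi/2$, and $F(u)\ge u/2$ on $[0,1]$. It is entire, with $|F(u)|\le|u|e^{2|u|}$. Take a halfspace $(w,b)$, where we may assume $|b|\le2$. For $1\le m\le1/\gamma$ let
\[
g(x)=\frac2{m\gamma}F\big(m(\inner{w,x}+b)\big)=\sum_q\alpha_q\inner{w,x}^q .
\]
Cauchy's estimate on the circle of radius $2$ gives $|\alpha_q|\le2^{-q}\cdot8e^{8m}/\gamma$. The kernel is $\sum_q2^{-q-1}\inner{x,x'}^q$, so $g$ has norm at most $r=16e^{8m}/\gamma$. Its hinge loss is $0$ when $y(\inner{w,x}+b)>\gamma$, and at most $1+\pi/(m\gamma)$ otherwise.

Take $\lambda=\epsilon/(2r^2)$. Solutions of \eqref{eq:erm} have norm at most $\lambda^{-1/2}$. The truncated loss $\min(1,(1-z)_+)$ lies between the 0-1 and hinge losses. It converges uniformly over predictors of that norm after $\poly(r/\epsilon)$ examples \cite{BM}; offsets beyond $\lambda^{-1/2}+1$ can be clipped without changing it. Comparing a solution with $g$ gives error at most $(1+\pi/(m\gamma))\Err_\gamma(\D)+\epsilon$. For $n\ge(\gamma\epsilon)^{-C}$ we can take $m=\min\{1/\gamma,\Theta(\log n)\}$.\qed

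\end{document}
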